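# A Short Proof of Almost Sure Convergence for a Variance-Reduced Primal-Dual Splitting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Vũ and Papadimitriou showed that their variance-reduced primal-dual splitting method converges weakly, almost surely, to a saddle point. We give a shorter, self-contained proof based on one nonnegative supermartingale. The variance at the extrapolated point is absorbed within the same iteration, and a running sum turns the two loops into a single recursion. The proof needs fewer hypotheses and allows larger stepsizes. The same one-step estimate gives their linear rate in the strongly convex-concave case, with a smaller contraction factor.

**Keywords:** Saddle point problem, Primal-dual splitting, Variance reduction, Supermartingale, Almost sure convergence, Linear convergence.

**Mathematics Subject Classifications (2010):** 49M29, 65K10, 90C15, 90C25.

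## 1 Introduction

The setting of this note is that of Nguyen, Vũ and Papadimitriou [13].

**Problem 1.1** The data are two separable real Hilbert spaces $\mathcal H$ and $\mathcal G$, a bounded linear operator $K\colon\mathcal H\to\mathcal G$, proper lower semicontinuous convex functions $f$ on $\mathcal H$ and $g$ on $\mathcal G$, and differentiable convex functions $h\colon\mathcal H\to\mathbb R$ and $\ell\colon\mathcal G\to\mathbb R$. Writing $g^*$ for the Fenchel conjugate of $g$, find a saddle point of
$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^*(v)-\ell(v).$$

**Assumption 1.2** Two conditions are in force throughout.

(i) The set $\mathcal S$ of saddle points is nonempty. Its elements are the pairs $(x^\star,v^\star)\in\operatorname{dom}f\times\operatorname{dom}g^*$ such that $G(x^\star,v)\le G(x^\star,v^\star)\le G(x,v^\star)$ for all $(x,v)$.

(ii) One has $h=\frac1n\sum_{i=1}^nh_i$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$. All summands are convex and differentiable, $\nabla h_i$ is $\mu_i$-Lipschitz, and $\nabla\ell_j$ is $\nu_j$-Lipschitz.

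**Example 1.3** For $\ell=0$, this is the saddle form of minimizing the regularized empirical risk $\frac1n\sum_ih_i+f+g\circ K$. A nonzero $\ell$ replaces $g$ by its infimal convolution with $\ell^*$, as in [5]. Applications are described in [13].

The method of [13] combines an extrapolated primal-dual step with the SVRG gradient estimator [8, 17]. It runs in stages of $m$ iterations and computes full gradients only at one point per stage, the *snapshot*. The main theorem of that paper, [13, Theorem 3.8], states that the snapshots converge weakly to a saddle point almost surely (a.s.).

**Challenges.** Gradients are sampled at an extrapolated point, where the Lagrangian gap may be infinite. Moreover, the variance depends on a snapshot built from the whole previous stage. The closest works proceed as follows.

(i) In [11], weak a.s. convergence of a stochastic reflected method is obtained by assuming that the variances are summable.

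(ii) In [12], the variance bound is moved from the extrapolated point to the current iterate, at the cost of an extra constant. The result in the general convex case is an ergodic rate for the gap.

(iii) The proof in [13], the only one we know of the theorem, makes the same move. It applies the Robbins–Siegmund theorem to the stages and then to each of $m$ interlaced subsequences. A further pass in expectation controls an auxiliary sequence, and finally the $m$ limits are shown to agree.

**Main objective.** We prove [13, Theorem 3.8] in full without these steps, using only the three textbook facts stated in Section 2.

**Contribution.** The simplification comes from two observations. First, the convexity inequality used in [12, 13] discards a Bregman distance, and this distance is exactly the quantity that bounds the variance at the extrapolated point. Keeping it removes two constants and one stepsize condition from the theorem. Second, the snapshot can be accounted for by a sum of $m$ terms, one of which is replaced at each iteration. This gives a single supermartingale along the whole run, so the iterates can be treated as one sequence.

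**Structure.** Section 2 fixes the notation. Section 3.1 contains the two estimates we need, Section 3.2 recalls the algorithm and credits the tools used, and Section 3.3 proves convergence.

## 2 Preliminaries

For a differentiable convex function $\varphi$, write $D_\varphi(a,b)=\varphi(a)-\varphi(b)-\langle\nabla\varphi(b)\mid a-b\rangle$. This is nonnegative and convex in $a$. For a proper lower semicontinuous convex $\varphi$, the operator $\operatorname{prox}_\varphi=(\mathrm{Id}+\partial\varphi)^{-1}$ is nonexpansive.

**Lemma 2.1** ([3, Theorem 18.15]) *If $\varphi$ is convex on a real Hilbert space and has a $\beta$-Lipschitz gradient, then for all $a,b$,*
$$2D_\varphi(a,b)\le\beta\|a-b\|^2\qquad\text{and}\qquad\|\nabla\varphi(a)-\nabla\varphi(b)\|^2\le2\beta D_\varphi(a,b).$$

**Lemma 2.2** (Opial; [3, Lemma 2.47]) *Let $C$ be a nonempty subset of a real Hilbert space. If $(\|w_p-w\|)_p$ converges for each $w\in C$ and all weak sequential cluster points of $(w_p)$ lie in $C$, then $(w_p)$ converges weakly to a point of $C$.*

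**Lemma 2.3** (Doob; [16, Chapter 11]) *A nonnegative supermartingale has a finite limit a.s.*

We work in $\mathcal H\times\mathcal G$, with points $\mathbf x=(x,v)$, and set
$$F(\mathbf x)=f(x)+g^*(v),\quad H(\mathbf x)=h(x)+\ell(v),\quad \Phi=F+H,\quad D=D_H,\quad \mathbf L\mathbf x=(K^*v,-Kx).$$
Then $\|\mathbf L\|=\|K\|$ and $\langle\mathbf L\mathbf x\mid\mathbf x\rangle=0$. The gradient $\nabla H$ is Lipschitz with constant $\mu_0=\max\{\frac1n\sum_i\mu_i,\frac1{n'}\sum_j\nu_j\}$.

The gap relative to a point $\mathbf x^\star\in\operatorname{dom}F$ is the convex function
$$\Psi(\mathbf x)=G(x,v^\star)-G(x^\star,v)=\Phi(\mathbf x)-\Phi(\mathbf x^\star)+\langle\mathbf L\mathbf x^\star\mid\mathbf x-\mathbf x^\star\rangle.\tag{2.1}$$
The point $\mathbf x^\star$ is a saddle point exactly when $\Psi\ge0$. Hence
$$\mathbf x^\star\in\mathcal S\iff(\forall\mathbf x)\quad\Phi(\mathbf x^\star)\le\Phi(\mathbf x)+\langle\mathbf L\mathbf x^\star\mid\mathbf x\rangle.\tag{2.2}$$
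In that case Fermat's rule gives $-\nabla H(\mathbf x^\star)-\mathbf L\mathbf x^\star\in\partial F(\mathbf x^\star)$, and (2.1) yields
$$(\forall\mathbf x)\quad D(\mathbf x,\mathbf x^\star)\le\Psi(\mathbf x).\tag{2.3}$$

## 3 Algorithm and convergence properties

Fix probability vectors $(q_i)_{1\le i\le n}$ and $(q'_j)_{1\le j\le n'}$ with positive entries, and put
$$L_1=\max_{i,j}\Big\{\frac{\mu_i}{nq_i},\frac{\nu_j}{n'q'_j}\Big\}.$$

### 3.1 Variance reduction step

In product notation, one stage of the method of [13] reads as follows.

**Algorithm 3.1** The inputs are a snapshot $\bar{\mathbf x}=(\bar x,\bar v)$, points $\mathbf x_{-1},\mathbf x_0$, and parameters $\gamma_k>0$, $\theta_k\ge0$. For $k=0,\dots,m-1$, draw a pair $(i_k,j_k)$ independently of the past, with marginal laws $(q_i)$ and $(q'_j)$, and compute
$$\begin{aligned}
\mathbf y_k&=(y_k,u_k)=\mathbf x_k+\theta_k(\mathbf x_k-\mathbf x_{k-1}),\\
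r_k&=\Big(\frac{\nabla h_{i_k}(y_k)-\nabla h_{i_k}(\bar x)}{nq_{i_k}},\ \frac{\nabla\ell_{j_k}(u_k)-\nabla\ell_{j_k}(\bar v)}{n'q'_{j_k}}\Big)+\nabla H(\bar{\mathbf x}),\\
\mathbf x_{k+1}&=\operatorname{prox}_{\gamma_kF}(\mathbf x_k-\gamma_kr_k-\gamma_k\mathbf L\mathbf y_k).
\end{aligned}$$

Let $\mathsf E_k$ denote expectation conditional on all draws preceding $(i_k,j_k)$. Each iterate takes finitely many values and $\mathbf x_{k+1}\in\operatorname{dom}F$, so integrability is automatic. Fix $\mathbf x^\star\in\mathcal S$ and write
$$a_k=\mathbf x_k-\mathbf x^\star,\qquad d_k=\mathbf x_k-\mathbf x_{k-1},\qquad b_k=\langle\mathbf Ld_k\mid a_k\rangle,\qquad e_k=r_k-\nabla H(\mathbf y_k).$$
Then $\mathbf x_{k+1}-\mathbf y_k=d_{k+1}-\theta_kd_k$, and the proximal step means that
$$\xi_k:=-\gamma_k^{-1}d_{k+1}-e_k-\nabla H(\mathbf y_k)-\mathbf L\mathbf y_k\in\partial F(\mathbf x_{k+1}).\tag{3.1}$$

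We bound the variance by the following quantity. Note that $\mathbf x^\star$ is the first argument in one term and the second argument in the other:
$$\Delta_k=D(\mathbf x^\star,\mathbf y_k)+D(\bar{\mathbf x},\mathbf x^\star).$$

**Lemma 3.2** *One has $\mathsf E_k[e_k]=0$ and $\mathsf E_k\|e_k\|^2\le4L_1\Delta_k$.*

*Proof.* Averaging over $i_k$ and $j_k$ gives $\mathsf E_k[r_k]=\nabla H(\mathbf y_k)$. A variance is at most the corresponding second moment, so the $\mathcal H$-component of $e_k$ contributes at most
$$\sum_{i=1}^n\frac{1}{n^2q_i}\|\nabla h_i(y_k)-\nabla h_i(\bar x)\|^2$$
to $\mathsf E_k\|e_k\|^2$. By Lemma 2.1,
$$\begin{aligned}\|\nabla h_i(y_k)-\nabla h_i(\bar x)\|^2&\le2\|\nabla h_i(x^\star)-\nabla h_i(y_k)\|^2+2\|\nabla h_i(\bar x)-\nabla h_i(x^\star)\|^2\\&\le4\mu_i\big(D_{h_i}(x^\star,y_k)+D_{h_i}(\bar x,x^\star)\big).\end{aligned}$$
The contribution is therefore at most $4L_1(D_h(x^\star,y_k)+D_h(\bar x,x^\star))$. Adding the same bound for the $\mathcal G$-component proves the claim. □

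Suppose now that $\gamma_k\le\gamma$ and $\theta_k\le\theta$ for all $k$. Define
$$\lambda=\gamma\theta\|K\|+\gamma\mu_0\theta(1+\theta),\qquad\varepsilon=1-2\gamma\theta\|K\|-\gamma\mu_0(1+\theta)^2,$$
$$U_k(\tau)=\|a_k\|^2-2\tau b_k+\lambda\|d_k\|^2.$$
If $\varepsilon\ge0$, then $\gamma\theta\|K\|\le\min\{\lambda,1/2\}$. Since $2|b_k|\le\|K\|(\|a_k\|^2+\|d_k\|^2)$, we then have
$$U_k(\gamma_k\theta_k)\ge\tfrac12\|a_k\|^2.\tag{3.2}$$

**Lemma 3.3** *For $0\le k\le m-1$,*
$$\mathsf E_k\big[U_{k+1}(\gamma_k)+\varepsilon\|d_{k+1}\|^2+2\gamma_k\Psi(\mathbf x_{k+1})\big]\le U_k(\gamma_k\theta_k)-2\gamma_kD(\mathbf x^\star,\mathbf y_k)+8L_1\gamma_k^2\Delta_k.\tag{3.3}$$

*Proof.* By (3.1) and the definition of $D$,
$$\begin{aligned}F(\mathbf x_{k+1})-F(\mathbf x^\star)&\le\langle\xi_k\mid a_{k+1}\rangle,\\
H(\mathbf x_{k+1})-H(\mathbf x^\star)&=\langle\nabla H(\mathbf y_k)\mid a_{k+1}\rangle+D(\mathbf x_{k+1},\mathbf y_k)-D(\mathbf x^\star,\mathbf y_k).\end{aligned}$$
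Inserting these in (2.1) gives
$$\Psi(\mathbf x_{k+1})+D(\mathbf x^\star,\mathbf y_k)\le D(\mathbf x_{k+1},\mathbf y_k)-\big\langle\gamma_k^{-1}d_{k+1}+\mathbf L(\mathbf y_k-\mathbf x^\star)+e_k\mid a_{k+1}\big\rangle.\tag{3.4}$$
There are four terms on the right. For the first three, Lemma 2.1, the identity $a_{k+1}=a_k+d_{k+1}$ and the skewness of $\mathbf L$ give
$$\begin{aligned}
2D(\mathbf x_{k+1},\mathbf y_k)&\le\mu_0\|d_{k+1}-\theta_kd_k\|^2\le\mu_0(1+\theta)\big(\|d_{k+1}\|^2+\theta\|d_k\|^2\big),\\[2pt]
-2\langle d_{k+1}\mid a_{k+1}\rangle&=\|a_k\|^2-\|a_{k+1}\|^2-\|d_{k+1}\|^2,\\[2pt]
-2\langle\mathbf L(\mathbf y_k-\mathbf x^\star)\mid a_{k+1}\rangle&=2\langle\mathbf L(d_{k+1}-\theta_kd_k)\mid a_{k+1}\rangle\\
&\le2b_{k+1}-2\theta_kb_k+\theta\|K\|\big(\|d_{k+1}\|^2+\|d_k\|^2\big).
\end{aligned}$$
For the fourth, let $\hat{\mathbf x}$ be the point that the proximal step returns when $r_k$ is replaced by $\nabla H(\mathbf y_k)$. It is determined by the past, and $\|\hat{\mathbf x}-\mathbf x_{k+1}\|\le\gamma_k\|e_k\|$ by nonexpansiveness. Lemma 3.2 gives
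$$-\mathsf E_k\langle e_k\mid a_{k+1}\rangle=\mathsf E_k\langle e_k\mid\hat{\mathbf x}-\mathbf x_{k+1}\rangle\le4L_1\gamma_k\Delta_k.$$
Multiply (3.4) by $2\gamma_k$, apply $\mathsf E_k$, and substitute the four estimates. On the right, the coefficient of $\|d_k\|^2$ is at most $\lambda$. The coefficient of $\|d_{k+1}\|^2$ is at most $-1+\gamma\theta\|K\|+\gamma\mu_0(1+\theta)=-(\lambda+\varepsilon)$. Rearranging gives (3.3). □

### 3.2 The algorithm

**Algorithm 3.4** ([13, Algorithm 3.7]) Choose $\bar{\mathbf x}_0=\mathbf x_0^0=\mathbf x_{-1}^0\in\mathcal H\times\mathcal G$. For $s=0,1,\dots$, run Algorithm 3.1 with snapshot $\bar{\mathbf x}_s$, starting points $\mathbf x_{-1}^s,\mathbf x_0^s$ and parameters $(\gamma_k^s,\theta_k^s)$. From its outputs $\mathbf x_1^s,\dots,\mathbf x_m^s$, form
$$\bar{\mathbf x}_{s+1}=\frac1{T_s}\sum_{k=0}^{m-1}\gamma_k^s\mathbf x_{k+1}^s,\qquad\text{where}\quad T_s=\sum_{k=0}^{m-1}\gamma_k^s.$$

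The starting points of the later stages are specified in each theorem.

**Related work.** Several ingredients of our analysis are borrowed.

(i) Splitting the variance at a solution and comparing with the exact step $\hat{\mathbf x}$ come from the analysis of SVRG and Prox-SVRG [8, 17].

(ii) Up to the coefficient $\lambda$, the energy $U_k$ and the four estimates following (3.4) are those of [12, 13]. Telescoping a cross term such as $b_k$ is familiar from [4, 10].

(iii) Absorbing part of the variance by a sharpened convexity inequality is an idea from the analysis of SAGA [7]. Lyapunov functions with a memory term appear in [7, 9]. Averaged snapshots with warm starts are handled stage by stage in [1, 2, 12, 13].

(iv) The countable dense set in Step 2 below is the device of [6, Proposition 2.3].

What we add is the cancellation in (3.3) at the extrapolated point, and the memory term (3.6), which works iteration by iteration.

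### 3.3 Convergence results

Suppose that each stage resumes where the previous one stopped:
$$\mathbf x_{-1}^{s+1}=\mathbf x_{m-1}^s,\qquad\mathbf x_0^{s+1}=\mathbf x_m^s.\tag{3.5}$$
We then number the iterations consecutively. For $p=sm+k$ with $0\le k\le m-1$, write $\mathbf x_p=\mathbf x_k^s$, $\gamma_p=\gamma_k^s$, $\theta_p=\theta_k^s$, and so on. By (3.5), everything in Section 3.1 holds at each index $p$, with snapshot $\bar{\mathbf x}_s$. The next result contains [13, Theorem 3.8]; the hypotheses are compared in Remark 3.6.

**Theorem 3.5** *Run Algorithm 3.4 with (3.5), under the following conditions.*

(i) *For all $p$ and $s$, $\ \gamma_{p+1}\theta_{p+1}=\gamma_p$ and $T_{s+1}\le T_s$.*

(ii) *There are positive constants $\underline\gamma,\gamma,\theta$ with $\underline\gamma\le\gamma_p\le\gamma$ and $\theta_p\le\theta$ for all $p$, and*
$$2\gamma\theta\|K\|+\gamma\mu_0(1+\theta)^2<1,\qquad4L_1\gamma<1.$$

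*Then, almost surely, $(\mathbf x_p)_{p\in\mathbb N}$ and $(\bar{\mathbf x}_s)_{s\in\mathbb N}$ converge weakly to the same point of $\mathcal S$.*

*Proof.* **Step 1: the supermartingale.** Fix $\mathbf x^\star\in\mathcal S$. By (ii), both $\varepsilon$ and $\eta=1-4L_1\gamma$ are positive. For $p$ in stage $s$, set
$$R_p=\sum_{j=sm}^{p-1}\gamma_jD(\mathbf x_{j+1},\mathbf x^\star)+\sum_{j=p}^{sm+m-1}\gamma_jD(\bar{\mathbf x}_s,\mathbf x^\star).\tag{3.6}$$
At the start of a stage all $m$ terms refer to the snapshot, and each iteration replaces one of them by a term for the new iterate. We claim that
$$R_{p+1}\le R_p+\gamma_pD(\mathbf x_{p+1},\mathbf x^\star)-\gamma_pD(\bar{\mathbf x}_s,\mathbf x^\star).\tag{3.7}$$
This is an equality if $p+1$ belongs to stage $s$. Otherwise, by convexity and (i), the right-hand side is
$$\sum_{j=sm}^{sm+m-1}\gamma_jD(\mathbf x_{j+1},\mathbf x^\star)\ge T_sD(\bar{\mathbf x}_{s+1},\mathbf x^\star)\ge T_{s+1}D(\bar{\mathbf x}_{s+1},\mathbf x^\star)=R_{p+1}.$$

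Define
$$V_p=U_p(\gamma_p\theta_p)+(2-\eta)R_p.$$
By (3.2), $V_p\ge\frac12\|a_p\|^2$. Add $2-\eta$ times (3.7) to (3.3), and use (2.3), $\gamma_p=\gamma_{p+1}\theta_{p+1}$ and $8L_1\gamma_p\le2-2\eta$. This gives
$$\begin{aligned}
&\mathsf E_p\big[V_{p+1}+\varepsilon\|d_{p+1}\|^2+\eta\gamma_p\Psi(\mathbf x_{p+1})\big]\\
&\qquad\le V_p-2\gamma_pD(\mathbf x^\star,\mathbf y_p)-(2-\eta)\gamma_pD(\bar{\mathbf x}_s,\mathbf x^\star)+(2-2\eta)\gamma_p\Delta_p\\
&\qquad\le V_p-\eta\gamma_p\Delta_p.
\end{aligned}\tag{3.8}$$

**Step 2: distances to saddle points converge.** Taking expectations in (3.8) and summing yields
$$\mathsf E\sum_{p\in\mathbb N}\Big(\varepsilon\|d_{p+1}\|^2+\eta\underline\gamma\big(\Psi(\mathbf x_{p+1})+\Delta_p\big)\Big)\le V_0<+\infty.$$
By Lemma 3.2, $\mathsf E\sum_p\|e_p\|^2<+\infty$ as well. Hence, almost surely,
$$d_p\to0,\qquad e_p\to0,\qquad\Psi(\mathbf x_p)\to0,\qquad\Delta_p\to0.\tag{3.9}$$
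By (3.8) and Lemma 2.3, $(V_p)$ converges a.s. So $(a_p)$ is a.s. bounded, and $b_p\to0$. Also $R_p\to0$, because each of its $m$ terms is at most $\gamma\Delta_p$ or at most $\gamma\Psi(\mathbf x_{j+1})$ with $j>p-m$. Thus $V_p-\|a_p\|^2\to0$, and $(\|\mathbf x_p-\mathbf x^\star\|)_p$ converges a.s.

Apply this to each point of a countable dense subset of $\mathcal S$. We obtain one event of probability one on which $d_p\to0$, $e_p\to0$, and the distances to all these points converge. The functions $\|\mathbf x_p-\cdot\|$ are all 1-Lipschitz, so on this event $(\|\mathbf x_p-\mathbf x^\star\|)_p$ converges for every $\mathbf x^\star\in\mathcal S$.

**Step 3: cluster points are saddle points.** Fix an outcome in this event. Then $(\mathbf x_p)$ is bounded and $\mathbf x_{p+1}-\mathbf y_p\to0$. Since $\nabla H+\mathbf L$ is Lipschitz and $\gamma_p\ge\underline\gamma$, (3.1) shows that
$$\zeta_p:=\xi_p+\nabla H(\mathbf x_{p+1})+\mathbf L\mathbf x_{p+1}\to0\qquad\text{and}\qquad\zeta_p-\mathbf L\mathbf x_{p+1}\in\partial\Phi(\mathbf x_{p+1}).$$
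Therefore, for every $\mathbf x$,
$$\Phi(\mathbf x_{p+1})\le\Phi(\mathbf x)+\langle\mathbf L\mathbf x_{p+1}\mid\mathbf x\rangle+\langle\zeta_p\mid\mathbf x_{p+1}-\mathbf x\rangle.$$
Let $\mathbf z$ be a weak sequential cluster point of $(\mathbf x_p)$. Weak lower semicontinuity of $\Phi$ gives $\Phi(\mathbf z)\le\Phi(\mathbf x)+\langle\mathbf L\mathbf z\mid\mathbf x\rangle$ for every $\mathbf x$, so $\mathbf z\in\mathcal S$ by (2.2).

By Lemma 2.2, $(\mathbf x_p)$ converges weakly to a point of $\mathcal S$. The snapshot $\bar{\mathbf x}_{s+1}$ is a convex combination of $\mathbf x_{sm+1},\dots,\mathbf x_{sm+m}$, so the snapshots have the same weak limit. □

**Remark 3.6** We check that the hypotheses of [13, Theorem 3.8] imply ours.

(i) That theorem uses the warm start (3.5), which is displayed there for the primal variable and used for both. It assumes $T_{s+1}\le T_s$ and $\gamma_{k+1}^s\theta_{k+1}^s=\gamma_k^s$, together with $\gamma_0^{s+1}=\gamma_{m-1}^s$ and $\theta_0^{s+1}=1$. These give condition (i).

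(ii) It imposes the same bounds on $\gamma_k^s$ and $\theta_k^s$. With $L_2=\max_{i,j}\{\mu_i^2/(nq_i),\nu_j^2/(n'q'_j)\}$, it also requires a constant $c>0$ such that $(\gamma_k^s)^2\le c\gamma\gamma_{k-1}^s$ and
$$2\gamma\theta\|K\|+\gamma\mu_0(1+\theta)^2+4(\theta^2+\theta)L_2\gamma^2<1,\qquad4L_1\gamma\big((1+\theta)c+1\big)<1.$$
Dropping the terms containing $L_2$ and $c$ gives condition (ii).

(iii) For $\gamma_p\equiv\gamma$ and $\theta_p\equiv1$, we need $2\gamma\|K\|+4\gamma\mu_0<1$ and $4L_1\gamma<1$. The conditions in [13] are $2\gamma\|K\|+4\gamma\mu_0+8L_2\gamma^2<1$ and $12L_1\gamma<1$.

#### 3.3.1 Particular case: strong convexity-concavity

Lemma 3.3 also gives the linear rate of [13]. Following that paper, call $G$ *$\alpha$-strongly convex-concave*, with $\alpha>0$, if $\Psi(\mathbf x)\ge\frac\alpha2\|\mathbf x-\mathbf x^\star\|^2$ for all $\mathbf x$. Here every stage restarts from its snapshot and uses the same parameters $(\gamma_k,\theta_k)_{0\le k\le m}$. The pair with index $m$ enters only the analysis.

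**Theorem 3.7** *Let $G$ be $\alpha$-strongly convex-concave, and run Algorithm 3.4 with $\mathbf x_0^s=\mathbf x_{-1}^s=\bar{\mathbf x}_s$. Suppose that $\gamma_k\le\gamma$ and $\theta_k\le\theta$ for $k\le m$, and that $|\gamma_k-\gamma_{k+1}\theta_{k+1}|\le c\gamma_k$ for $k<m$. Let $M>c\|K\|/\alpha$, and assume*
$$2\gamma\theta\|K\|+\gamma\mu_0(1+\theta)^2+\gamma cM\|K\|\le1,\qquad4L_1\gamma\le1.$$
*Then $\mathsf E[\Psi(\bar{\mathbf x}_s)]\le\rho^s\,\Psi(\bar{\mathbf x}_0)$ for every $s$, where*
$$\rho=\frac{\alpha^{-1}+4L_1\sum_{k=0}^{m-1}\gamma_k^2}{\sigma\sum_{k=0}^{m-1}\gamma_k},\qquad\sigma=1-\frac{c\|K\|}{M\alpha}.$$

*Proof.* We may assume $\Psi(\bar{\mathbf x}_0)<+\infty$. In stage $s$, put $W_k=U_k(\gamma_k\theta_k)$, which is nonnegative by (3.2). Since $\varepsilon\ge\gamma cM\|K\|$, Young's inequality gives
$$\begin{aligned}W_{k+1}-U_{k+1}(\gamma_k)&\le c\gamma_k\|K\|\big(M\|d_{k+1}\|^2+M^{-1}\|a_{k+1}\|^2\big)\\&\le\varepsilon\|d_{k+1}\|^2+2(1-\sigma)\gamma_k\Psi(\mathbf x_{k+1}).\end{aligned}$$
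In (3.3), the total coefficient of $D(\mathbf x^\star,\mathbf y_k)$ is $8L_1\gamma_k^2-2\gamma_k\le0$. Using (2.3), we obtain
$$\mathsf E_k\big[W_{k+1}+2\sigma\gamma_k\Psi(\mathbf x_{k+1})\big]\le W_k+8L_1\gamma_k^2\Psi(\bar{\mathbf x}_s).$$
Take expectations and sum over $0\le k\le m-1$. Since $W_0=\|\bar{\mathbf x}_s-\mathbf x^\star\|^2\le\frac2\alpha\Psi(\bar{\mathbf x}_s)$ and $\Psi$ is convex, this gives $\mathsf E[\Psi(\bar{\mathbf x}_{s+1})]\le\rho\,\mathsf E[\Psi(\bar{\mathbf x}_s)]$. □

**Remark 3.8** The hypotheses of [13, Theorem 3.10] imply those of Theorem 3.7 with $\gamma=\gamma_0$. The factor obtained there has the additional term $4L_1(1+\theta)\gamma_0^2$ in the numerator, and $\sigma-4L_1(1+\theta)\gamma_0>0$ in place of $\sigma$. It is therefore at least $\rho$. The rates for the full primal-dual gap and for the iterates, [13, Theorem 3.12 and Corollary 3.13], are deduced there from the rate for $\Psi$ by deterministic inequalities, so they also hold with the factor $\rho$.

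#### 3.3.2 Related methods

Weak a.s. convergence for a loopless primal-dual method is proved in [15]. That is a different algorithm, without the stages of Algorithm 3.4. For minimization in finite dimension, [14, Theorem 2.2] proves a.s. convergence of Prox-SVRG when the snapshot is the last inner iterate. Its stepsize bound is $1/(4L(m+2))$, where $L$ is a common Lipschitz constant of the gradients. With averaged snapshots, the bounds in Theorem 3.5, like those in [13], do not depend on $m$.

## References

[1] A. Alacaoglu and Y. Malitsky, Stochastic variance reduction for variational inequality methods, *Conference on Learning Theory, PMLR*, Vol. 178, pp. 778–816, 2022.

[2] Z. Allen-Zhu and Y. Yuan, Improved SVRG for non-strongly-convex or sum-of-non-convex objectives, *International Conference on Machine Learning, PMLR*, Vol. 48, pp. 1080–1089, 2016.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

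[4] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vis.*, Vol. 40, pp. 120–145, 2011.

[5] P. L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, *Set-Valued Var. Anal.*, Vol. 20, pp. 307–330, 2012.

[6] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.*, Vol. 25, pp. 1221–1248, 2015.

[7] A. Defazio, F. Bach and S. Lacoste-Julien, SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives, *Advances in Neural Information Processing Systems*, Vol. 27, 2014.

[8] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, *Advances in Neural Information Processing Systems*, Vol. 26, 2013.

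[9] D. Kovalev, S. Horváth and P. Richtárik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, arXiv:1901.08689, 2019.

[10] Y. Malitsky and M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.*, Vol. 30, pp. 1451–1472, 2020.

[11] V. D. Nguyen and B. C. Vũ, Convergence analysis of the stochastic reflected forward-backward splitting algorithm, *Optim. Lett.*, Vol. 16, pp. 2649–2679, 2022.

[12] V. D. Nguyen and B. C. Vũ, A stochastic variance reduction algorithm with Bregman distances for structured composite problems, *Optimization*, Vol. 72, pp. 1463–1484, 2023.

[13] V. D. Nguyen, B. C. Vũ and D. Papadimitriou, A stochastic primal-dual splitting algorithm with variance reduction for composite optimization problems, preprint, *Optimization Online*, October 2024.

[14] C. Poon, J. Liang and C.-B. Schönlieb, Local convergence properties of SAGA/Prox-SVRG and acceleration, arXiv:1802.02554, 2018.

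[15] B. C. Vũ and D. Papadimitriou, Doubly stochastic primal dual splitting algorithm with variance reduction for saddle point problems, preprint, *Optimization Online*, December 2023.

[16] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

[17] L. Xiao and T. Zhang, A proximal stochastic gradient method with progressive variance reduction, *SIAM J. Optim.*, Vol. 24, pp. 2057–2075, 2014.
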